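# Permanent confinement of a three-dimensional Vlasov–Poisson plasma by a bounded magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional Vlasov–Poisson system for a one-species plasma that is controlled by an external magnetic field. For every nonnegative, compactly supported $C^2$ initial datum we construct a field under which the positions and velocities of all particles stay bounded for all time. The field is smooth, divergence-free, supported in a fixed ball and bounded together with all its derivatives. No symmetry or smallness of the datum is assumed. Under the same field the plasma relaxes exponentially fast to a steady state: the distribution function converges in a negative Sobolev norm and the electric field converges uniformly. The magnetic field is time-dependent, and both the field and the region of confinement depend on the datum.

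## 1. Introduction

A collisionless plasma of one species in an external magnetic field $B=B(t,x)$ is described by the Vlasov–Poisson system

$$
\begin{cases}
\partial_t f+v\cdot\partial_x f-\partial_x\psi_f\cdot\partial_v f+(v\times B)\cdot\partial_v f=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
\displaystyle \psi_f(t,x)=\int\frac{\rho_f(t,x')}{|x-x'|}\,dx',\qquad \rho_f(t,x)=\int f(t,x,v)\,dv .
\end{cases}\tag{1}
$$

Here $x,v\in\mathbb R^3$, the function $f\ge0$ is the density in phase space, and $\psi_f$ is the electrostatic potential. For $B=0$, global classical solutions were obtained by Pfaffelmoser [26] and by Lions and Perthame [21]. Knopf [19] took $B$ as a control and developed the optimal control theory of (1) on an interval $[0,T]$. His bound on the support of $f$ depends on $T$. The main application is magnetic confinement, for which fields have since been optimized numerically on finite horizons [3, 4]. This leads to a basic question of feasibility:

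*Can a magnetic field of finite strength keep the whole plasma in a bounded region for all time?*

The difficulty is that the fluctuating electric field may keep accelerating some particles. A magnetic field does no work, so it cannot brake them directly, and a bounded field cannot turn them around once they are fast enough.

The known results avoid this difficulty in different ways. Caprino, Cavallaro and Marchioro [11, 12] use fields that become infinite at the wall. Confined steady states exist for bounded fields [7, 20], and Knopf and Weber [20] prove energy–Casimir stability of such states in a translation invariant setting. O'Neil's theorem [25] bounds the mean square radius, and hence the fraction of particles that can move far out. To our knowledge, no result confines all particles of a general three-dimensional plasma with a bounded field.

We answer the question affirmatively.

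**Main result** (Theorem 12). *For every nonnegative $\mathring f\in C_c^2(\mathbb R^6)$ there is a smooth, divergence-free, time-dependent field $B$, supported in a fixed ball and bounded with all its derivatives on $[0,\infty[\times\mathbb R^3$, such that $\operatorname{supp}f(t)$ stays in a fixed compact subset of $\mathbb R^6$. Moreover, $f(t)$ converges exponentially fast in $H^{-9/8}$ to a steady state, and the electric field converges exponentially fast in $L^\infty$.*

We work within the model of [19]. Thus the electric field induced by $\partial_tB$ is neglected, and $\operatorname{curl}B$ is not required to vanish inside the plasma. The compact set is not prescribed in advance.

The idea is to damp the fluctuations so quickly that their total effect on each particle is small. The proof has three parts.

- In Section 3 we construct a toroidal trap in which test particles move on copies of $S^3\times S^1$. A random sequence of finitely many magnetic pulses mixes these manifolds exponentially fast.
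- In Section 4 we prove nonlinear damping and confinement in this trap for plasmas that are dilute after coarse-graining. The estimates use no derivatives of $f$.
- In Section 5 we steer an arbitrary datum, in finite time, to a beam that is dilute in this sense. Here the nonlinearity helps: through the Coulomb interaction, magnetic fields can imitate any force that does no net work.

The closest work to Section 4 is that of Chaubet, Han-Kwan and Rivière [13]. They deduce exponential damping from chaotic mixing for small regular data and smooth interaction kernels on Anosov manifolds. This mechanism differs from the phase mixing of Mouhot and Villani [24]. Mixing by random flows in negative Sobolev norms, without loss of regularity, was developed in [14, 6, 15, 2], and our treatment of high frequencies follows [6, 15]. The role of the negative moment whose order equals the dimension is familiar from stochastic flows [5]. Estimating the nonlinearity at the level of $H^{-1}$ is in the spirit of Loeper [22]. Section 5 uses the saturation method of geometric control theory [17]. For diffeomorphism groups and linear Liouville equations, see [1, 18].

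## 2. Notation and preliminaries

We write $z=(x,v)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The open ball of radius $\ell$ is $B_\ell(z)$, and $\|\cdot\|_m$ is the norm of the Sobolev space $H^m$. Throughout,

$$s:=9/8 .$$

**Definition 1.** A field $B\in C^\infty([0,\infty[\times\mathbb R^3;\mathbb R^3)$ is **admissible** if $\operatorname{div}_xB=0$, if $B(t)$ is supported in a ball independent of $t$, and if $B$ and all its derivatives are bounded.

For admissible $B$ and $0\le\mathring f\in C^2_c(\mathbb R^6)$, problem (1) has a unique global classical solution, with $f(t)\in C_c^2(\mathbb R^6)$ [19, Section 3.3]. It is constant along the characteristic flow, which preserves volume. The mass and the energy

$$\mathcal E(f)=\tfrac12\int|v|^2f\,dz+\tfrac12\int\rho_f\psi_f\,dx$$

are conserved.

The push-forward of a distribution is defined by $\langle\Phi_*h,u\rangle=\langle h,u\circ\Phi\rangle$. We use the following standard facts, also in local form and on manifolds.

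- **(S1)** Functions in $C^{0,1/2}$ are multipliers of $H^m$ for $|m|<1/2$. Functions in $C^{1,1/2}$ are multipliers for $|m|<3/2$.
- **(S2)** If $\Phi$ is a $C^{1,1/2}$-diffeomorphism and $0\le m<3/2$, then $u\mapsto u\circ\Phi$ is bounded on $H^m$ and $\Phi_*$ is bounded on $H^{-m}$.
- **(S3)** In dimension $d$, $H^{m_1}\cdot H^{m_2}\subset H^m$ if $m_1,m_2\ge m\ge0$ and $m_1+m_2-m>d/2$.

For a function $g\ge0$ on $\mathbb R^d$ we put

$$\mathcal A_\ell(g):=\sup_z\frac1{|B_\ell|}\int_{B_\ell(z)}g,\qquad [g]:=\sup_{0<\ell\le1}\ell^\kappa\mathcal A_\ell(g).$$

The exponent $\kappa\in\,]0,1/16]$ will be fixed in Lemma 7. Fubini's theorem gives, for every measurable set $A$,

$$\int_Ag\le\mathcal A_\varepsilon(g)\,|A+B_\varepsilon(0)|.\tag{2}$$

In particular, $\mathcal A_\ell(g)\le2^d\mathcal A_\varepsilon(g)$ for $\ell\ge\varepsilon$.

**Lemma 2.** *Let $g,g_1,g_2\ge0$ be bounded and supported in $B_R(0)\subset\mathbb R^d$, with $d=6$ in (b) and (c). There is $C=C(R,d,\kappa)$ such that:*

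*(a) $\|ug\|_{-\kappa}\le C[g]\,\|u\|_\kappa$ for all $u\in H^\kappa$.*

*(b) $\|\psi_g\|_{C^{1,1/2}}\le C[g]$.*

*(c) If $[g_1],[g_2]\le1$, then $\|\psi_{g_1}-\psi_{g_2}\|_{C^1_b}\le C\|g_1-g_2\|_{-s}^{1/6}$.*

**Proof.** *Item (a).* The kernel $K$ of $(1-\Delta)^{-\kappa}$ satisfies $0\le K(z)\le C|z|^{2\kappa-d}$. Summation over dyadic shells gives $K*g\le C[g]$. By the Cauchy–Schwarz inequality,

$$\|ug\|_{-\kappa}^2=\int (K*(ug))\,ug\le C[g]\int u^2g\le C[g]\,\|ug\|_{-\kappa}\|u\|_\kappa .$$

*Item (b).* We have $[\rho_g]\le C[g]$. Since $5/2<3-\kappa$, it follows that $|x|^{-\alpha}*\rho_g\le C[g]$ for $\alpha\in\{1,2,5/2\}$. It remains to use

$$\Big|\frac{x}{|x|^3}-\frac{x'}{|x'|^3}\Big|\le C|x-x'|^{1/2}\big(|x|^{-5/2}+|x'|^{-5/2}\big).$$

*Item (c).* By (b), mollification at a scale $\ell\le1$ changes each potential by at most $C\ell^{1/2}$ in $C^1_b$. The mollified Coulomb kernel and its gradient have local $H^2$-norms at most $C\ell^{-5/2}$. Hence the left-hand side is at most $C\ell^{1/2}+C\ell^{-5/2}\|g_1-g_2\|_{-s}$. Now optimize in $\ell$. ∎

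Smallness after coarse-graining persists for a finite time, at the price of a coarser scale.

**Lemma 3.** *Given $M,R,K,T,\ell_1>0$, every sufficiently small $\varepsilon>0$ has the following property. Let $f$ solve (1) on $[t_0,t_1]$, where $t_1-t_0\le T$, with $0\le f\le M$, $\operatorname{supp}f(t)\subset B_R(0)$ and $\|B(t)\|_{C^1_b}\le K$. Then*

$$\mathcal A_\ell(f(t_1))\le2^6\mathcal A_\varepsilon(f(t_0))\qquad\text{for all }\ell\ge\ell_1 .$$

**Proof.** The electric field is bounded and log-Lipschitz, with constants depending only on $M$ and $R$. By Osgood's lemma, the flow map $Z$ from $t_0$ to $t_1$ has a modulus of continuity $\omega$ on $B_{R+1}(0)$ that depends only on $M,R,K,T$. Let $\varepsilon\le1$ satisfy $\omega(\varepsilon)\le\ell_1$. For $A=\operatorname{supp}f(t_0)\cap Z^{-1}(B_\ell(z))$ we then have $Z(A+B_\varepsilon(0))\subset B_{2\ell}(z)$. Since $Z$ preserves volume, the claim follows from (2). ∎

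The next lemma is a version, at negative regularity, of the averaging lemma of DiPerna and Lions [16]. We use the method of Bouchut and Desvillettes [8].

**Lemma 4.** *Let $h,G\in L^2(-1,T;H^{-s}(\mathbb R^6))$ be supported in $B_R(0)$ and satisfy $\partial_th+v\cdot\partial_xh=\operatorname{div}_vG$. Then*

$$\|\partial_x\psi_h\|_{L^2(0,T;H^{1/8})}\le C(R)\big(\|h\|_{L^2(-1,T;H^{-s})}+\|G\|_{L^2(-1,T;H^{-s})}\big).$$

**Proof.** Let $(k,\eta)$ be dual to $(x,v)$. For $|k|\le1$ we have $|\hat\rho_h(t,k)|\le C\|h(t)\|_{-s}$, which suffices because $|k|^{-2}$ is locally integrable.

Let $|k|\ge1$ and put $N_u(k)^2=\int|\hat u(k,\eta)|^2\langle k,\eta\rangle^{-2s}d\eta$. If $u$ is supported in $B_R(0)$, then

$$|\hat u(k,\eta)|^2\le C\int\langle\eta-\eta'\rangle^{-10}|\hat u(k,\eta')|^2d\eta' .$$

Since $\langle k,\eta'\rangle\le C|k|\langle\lambda k-\eta'\rangle$ for $0\le\lambda\le1$, this yields

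$$\int_0^1|\hat u(k,\lambda k)|^2d\lambda\le C|k|^{2s-1}N_u(k)^2 .$$

The equation gives

$$\hat\rho_h(t,k)=\hat h(t-\lambda,k,\lambda k)+i\int_0^\lambda\lambda'k\cdot\hat G(t-\lambda',k,\lambda'k)\,d\lambda' .$$

We average over $0<\lambda<|k|^{-1/2}$, apply the Cauchy–Schwarz inequality and integrate in $t$. The result is

$$\int_0^T|\hat\rho_h(t,k)|^2dt\le C|k|^{2s-1/2}\int_{-1}^T\big(N_{h(t)}(k)^2+N_{G(t)}(k)^2\big)dt .$$

As $2s-1/2=7/4$, we conclude by multiplying by $|k|^{-7/4}$ and integrating in $k$. ∎

## 3. A toroidal trap with a stirring field

### 3.1 The trap and its invariant manifolds

Let $(r,\theta,x_3)$ be cylindrical coordinates and let $r_0>10$. We put

$$y=(r-r_0,\,2x_3),\qquad w=(v_r,v_3),\qquad\mathcal D=\{x\in\mathbb R^3:|y|<3\},$$

and we sometimes regard $w$ as a complex number. Let $\chi(y)$ be smooth, equal to $1$ for $|y|\le3$ and supported in $|y|<4$. The static part of the trap is

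$$B^0=\operatorname{curl}(r^{-1}\Psi\,\mathbf e_\theta),\qquad\Psi=-r\sqrt{r_0^2+|y|^2}\;\chi(y).$$

A **pulse** of duration $T_b$ is a function $b\in C_c^\infty(]0,T_b[\times\{|y|<4\})$. The field $B^0+b(t,y)\mathbf e_\theta$ is divergence-free.

Consider a particle in this field and in a static axisymmetric potential $\phi$. It has the two invariants

$$p=rv_\theta+\Psi,\qquad e_\phi=\tfrac12|v|^2+\phi=\tfrac12|w|^2+U_p(y)+\phi,\qquad\text{where }U_p=\frac{(p-\Psi)^2}{2r^2}.$$

Its equations of motion are

$$(\dot r,\dot x_3)=w,\qquad\dot w=-\partial_{(r,x_3)}(U_p+\phi)+ibw,\qquad\dot\theta=(p-\Psi)/r^2 .$$

Write $a_\phi=(e_\phi,p)$ and $a_*=(\frac12(1+r_0^2),0)$. On $\mathcal D$ we have $U_0=\frac12(r_0^2+|y|^2)$. Thus, for $\phi=0$, the level set $\{a_0=a_*\}$ over $\mathcal D$ is

$$N=S^3\times\mathbb T,\qquad\text{with points }\zeta=(q,\theta),\quad q=(y,w),\quad|q|=1 .$$

With $L_{jk}=\mathbf e_j\mathbf e_k^T-\mathbf e_k\mathbf e_j^T$, the motion on $N$ reads

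$$\dot q=\big(L_{13}+2L_{24}-b(t,y)L_{34}\big)q,\qquad\dot\theta=\omega(y):=\frac{\sqrt{r_0^2+|y|^2}}{r_0+y_1}=1-\frac{y_1}{r_0}+O(r_0^{-2}).\tag{3}$$

The expansion holds with all derivatives.

For $\varrho>0$, let $\mathcal P$ be the set of axisymmetric $\phi$ with $\|\phi\|_{C^{2,3/4}(\mathbb R^3)}\le\varrho$, and let

$$A_j=B_{j\varrho}(a_*)\subset\mathbb R^2,\qquad\mathcal O_j=\{z\in\mathcal D\times\mathbb R^3:a_0(z)\in A_j\}.$$

Level sets of $a_\phi$ are always taken over $\mathcal D$. Note that $|a_\phi-a_0|\le\varrho$ for $\phi\in\mathcal P$.

Let $\varrho$ be small, depending on $r_0$. For $|p|<8\varrho$ and $\phi\in\mathcal P$, the function $e_\phi$ is $C^1$-close to $\frac12(r_0^2+|(y,w)|^2)$. Each ray in $(y,w)$-space therefore meets each relevant level set exactly once, and transversally. Hence

$$\Theta_\phi(z)=\Big(\frac{(y,w)}{|(y,w)|},\,\theta,\,a_\phi(z)\Big)$$

is a diffeomorphism from $\{a_\phi\in A_8\}$ onto $N\times A_8$. The maps $\Theta_\phi^{\pm1}$ are bounded in $C^{2,3/4}$, uniformly in $\phi\in\mathcal P$. In these coordinates the flow over one pulse has the form

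$$(\zeta,a)\mapsto(\Phi^{b,\phi}_a(\zeta),a).$$

For fixed $b$ it is bounded in $C^{1,3/4}$, uniformly in $\phi\in\mathcal P$.

### 3.2 Mixing on the model manifold

We consider three kinds of volume preserving maps of $N$. These are the rotations $k\in SO(4)$ of the first factor, and

$$\mathsf K(y,w,\theta)=(y,\mathrm e^{iy_1}w,\theta),\qquad\Sigma(y,w,\theta)=(y,w,\theta-y_1).$$

A **word** is a finite composition of such maps.

**Proposition 5.** *For every $\eta>0$ there is a random word $\Phi$ of bounded length such that*

$$\mathbb E\|\Phi_*h\|_{-m}^2\le\eta^2\|h\|_{-m}^2$$

*for $m\in\{1/8,9/8\}$ and all $h\in H^{-m}(N)$ with $\langle h,1\rangle=0$.*

**Proof.** *Step 1: Growth of covectors.* Diffeomorphisms act on covectors by the inverse transpose of their derivative. Let $k_0,k_1,\dots$ be independent and Haar distributed on $SO(4)$, and put

$$\Phi_l=\mathsf Kk_l\cdots\mathsf Kk_1\,\Sigma k_0 .$$

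Fix a unit covector $(\xi,\mu)\in T_q^*S^3\times\mathbb R$. After $\Sigma k_0$, its $S^3$-component has length $|\xi+\mu u|$, where $u$ is the projection of the uniformly distributed unit vector $k_0^{-1}\mathbf e_1$ onto $q^\perp\cong\mathbb R^3$. The density of $u$ on the unit ball is $c(1-|u|^2)^{-1/2}$. Hence any ball of radius $\ell$ has probability at most $C\ell^{5/2}$. Since $2m<5/2$,

$$\mathbb E|\xi+\mu u|^{-2m}\le C$$

uniformly in the covector. Indeed, this is trivial if $|\mu|\le|\xi|/2$, and otherwise $|\mu|\ge5^{-1/2}$.

The group $SO(4)$ is transitive on the unit cotangent bundle of $S^3$. Thus each further factor $\mathsf Kk_j$ multiplies this moment by $c_m$, the mean of $|D\mathsf K^{-T}\xi|^{-2m}$ over that bundle.

If $g$ is a $3\times3$ matrix with $|\det g|=1$, the mean of $|g\xi|^{-3}$ over $S^2$ equals $1$. To see this, compute the volume of $\{|g\xi|\le1\}$ in polar coordinates. By Jensen's inequality the mean of $|g\xi|^{-2m}$ is at most $1$, with equality only for orthogonal $g$. As $\mathsf K$ is not an isometry, $c_m<1$.

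Fix $l$ with $Cc_m^l\le1/8$ for both values of $m$. Let $\Gamma$ equal each of $\mathrm{id},\mathsf K,\Sigma,k_0$ with a small positive probability, and $\Phi_l$ otherwise. Then

$$\mathbb E|D\Gamma^{-T}\Xi|^{-2m}\le\tfrac14|\Xi|^{-2m}\qquad\text{for all nonzero }\Xi\in T^*N.\tag{4}$$

*Step 2: High frequencies.* Let $\Lambda=(1-\Delta_N)^{1/2}$. The operator $\Lambda^m\,\mathbb E[\Gamma_*^{-1}\Lambda^{-2m}\Gamma_*]\,\Lambda^m$ is a classical pseudodifferential operator of order zero. By the transformation rule for symbols and (4), its principal symbol takes values in $[0,1/4]$. Such an operator is the sum of an operator of norm at most $1/3$ on $L^2$ and a compact operator [27, §§4, 6]. Consequently there is a finite sum $\mathcal H$ of eigenspaces of $\Delta_N$, containing the constants, such that

$$\mathbb E\|\Gamma_*h\|_{-m}^2\le\tfrac12\|h\|_{-m}^2\qquad\text{for }h\perp\mathcal H.\tag{5}$$

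*Step 3: Low frequencies.* Let $\Gamma^{(n)}$ be a product of $n$ independent copies of $\Gamma$, and let $L^2_0$ be the space of complex $L^2$-functions with mean zero. We claim that

$$\mathbb E\|\Gamma^{(n)}_*h\|_{-m}^2\to0\qquad\text{for every }h\in L^2_0.\tag{6}$$

On the Hilbert–Schmidt operators of $L^2_0$ consider the contraction $\mathcal QA=\mathbb E[\Gamma_*A\Gamma_*^{-1}]$. It is a proper convex combination of the identity and a contraction, so the binomial formula gives $\|\mathcal Q^n(1-\mathcal Q)\|\to0$. Hence $\mathcal Q^n$ converges strongly to the orthogonal projection onto its fixed space.

Suppose that $A\ne0$ is fixed. By strict convexity of the norm, $A$ commutes with the actions of $\mathsf K$, $\Sigma$ and $SO(4)$. An eigenspace of $A^*A$ then gives an invariant space $\mathcal V\subset L^2_0$ of finite positive dimension.

All words commute with translations in $\theta$. After projecting onto a Fourier mode, we may therefore assume that $\mathcal V$ consists of functions $u(q)\mathrm e^{i\mu\theta}$ with one fixed $\mu$. By invariance under $SO(4)$, the functions $u$ are polynomials.

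All norms on $\mathcal V$ are equivalent. So for $h\in\mathcal V$ the sequences $h\circ\Sigma^n$ and $h\circ\mathsf K^n$ are bounded in $C^1$. Up to sign and bounded terms, their differentials are

$$n\,(\partial_\theta h\circ\Sigma^n)\,dy_1\qquad\text{and}\qquad n\,(L_{34}h\circ\mathsf K^n)\,dy_1 ,$$

where $L_{34}$ acts as a vector field. Thus $\partial_\theta h=L_{34}h=0$. Invariance under $SO(4)$ gives $L_{jk}h=0$ for all $j,k$. Hence $h$ is constant, so $h=0$, which is a contradiction.

Therefore $\mathcal Q^n\to0$ strongly. In particular $\mathbb E|\langle\Gamma_*^{(n)}h,u\rangle|^2\to0$ for every eigenfunction $u$ of $\Delta_N$. Since the $L^2$-norm is conserved, (6) follows.

*Step 4: Conclusion.* Let $\alpha_n$ be the best constant in $(\mathbb E\|\Gamma_*^{(n)}h\|^2_{-m})^{1/2}\le\alpha_n\|h\|_{-m}$ for $h$ with mean zero. Split $h$ into its components in $\mathcal H$ and $\mathcal H^\perp$. Apply (6) to the first component, and apply (5) and independence to the second. This gives $\alpha_{n+1}\le2^{-1/2}\alpha_n+o(1)$. Thus $\alpha_n\to0$, and we take $\Phi=\Gamma^{(n)}$ with $n$ large. ∎

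### 3.3 The choice of the pulses

**Proposition 6.** *There are $r_0$, $\varrho$, finitely many pulses $b_i$ and a probability law for the index $i$ such that*

$$\mathbb E\big\|(\Phi^{b_i,\phi}_a)_*h\big\|_{-m}^2\le\tfrac14\|h\|^2_{-m}$$

*for all $\phi\in\mathcal P$, $a\in A_7$, $m\in\{1/8,9/8\}$ and $h\in H^{-m}(N)$ with $\langle h,1\rangle=0$.*

**Proof.** *Step 1: Words can be approximated.* Let $\mathcal S(r_0)$ be the $C^2$-closure of the set of maps $\Phi^{b,0}_{a_*}$ composed with translations in $\theta$. Pulses can be concatenated, so this is a semigroup. Let $\mathcal S$ be the set of smooth diffeomorphisms whose $C^2$-distance to $\mathcal S(r_0)$ tends to zero as $r_0\to\infty$. It is a closed semigroup. We show that it contains every word.

Consider pulses $b=\tau^{-1}\beta(t/\tau)c(y)\chi(y)$ of duration $\tau$, with $\int\beta=1$. Letting $\tau\to0$ in (3) shows that $w\mapsto\mathrm e^{ic(y)}w$ belongs to every $\mathcal S(r_0)$. Hence $\mathcal S$ contains $\mathsf K$ and all $\exp(tL_{34})$.

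Taking $b=0$ shows that $\mathcal S$ contains $\exp(tY_0)$ for $t\ge0$, where $Y_0=L_{13}+2L_{24}$. We have

$$Y_1:=[Y_0,L_{34}]=L_{14}-2L_{23},\qquad[Y_0,Y_1]=4L_{12}-5L_{34},\qquad[L_{12},Y_1]=-2L_{13}-L_{24}.$$

So $Y_0$ and $L_{34}$ generate $\mathfrak{so}(4)$. A closed subsemigroup of a compact group is a group, and therefore $SO(4)\subset\mathcal S$.

Let $G_\tau$ be the flow of (3) with $b=0$, and let $\iota$ be the map $w\mapsto-w$. Since $\iota Y_0\iota=-Y_0$,

$$\iota G_\tau\iota G_\tau(q,\theta)=\big(q,\theta+2\tau\omega(y)+O(\tau^2)\big).$$

Take the $n$-th power with $\tau=r_0/(2n)$ and let $n\to\infty$. Then $(q,\theta)\mapsto(q,\theta+r_0\omega(y))$ belongs to $\mathcal S(r_0)$. The expansion in (3) now gives $\Sigma\in\mathcal S$.

*Step 2: Perturbation.* Fix a small $C^{1,1/2}$-neighbourhood $\mathcal N$ of the translations in $\theta$. By (S2), push-forward by any element of $\mathcal N$ has norm at most $C_0$ on both spaces $H^{-m}$. Let $\Phi$ be the random word of Proposition 5 with $\eta=1/(2C_0)$.

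The values of $\Phi$ lie in a compact set of words. Apply Step 1 to a fine finite net of this set. We obtain $r_0$, finitely many pulses, and a measurable choice $i=i(\Phi)$ such that $\Phi^{b_i,0}_{a_*}\circ\Phi^{-1}$ lies in $\mathcal N$, at a distance from its complement that is bounded below.

As $\varrho\to0$, the maps $\Phi_a^{b_i,\phi}$ converge uniformly to $\Phi_{a_*}^{b_i,0}$ and stay bounded in $C^{1,3/4}$. Hence they converge in $C^{1,1/2}$. For small $\varrho$ we thus have $\Phi^{b_i,\phi}_a\circ\Phi^{-1}\in\mathcal N$, and so $\|(\Phi^{b_i,\phi}_a)_*h\|_{-m}\le C_0\|\Phi_*h\|_{-m}$. Squaring and taking expectations proves the claim. ∎

These objects are fixed from now on. Let $i_0,i_1,\dots$ be independent copies of the random index. Put $t_0=0$, $t_{n+1}=t_n+T_{b_{i_n}}$ and $I_n=[t_n,t_{n+1}]$. The **stirred trap** is the random field

$$B(t,x)=B^0(x)+b_{i_n}(t-t_n,y)\,\mathbf e_\theta,\qquad t\in I_n.\tag{7}$$

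Every realization is admissible, with deterministic bounds. We write $T_{\max}$ for the longest duration of a pulse.

### 3.4 Decay for the linear equation

The nonlinear term contains derivatives across the invariant manifolds, where there is no mixing. The next lemma handles them.

Let $\mathcal M=N\times\mathbb R^2$. Choose a smooth map $a\mapsto\hat a$ from $\mathbb R^2$ to $A_7$ that is the identity on $A_6$ and constant outside $A_7$. Let $S^{i,\phi}$ be the push-forward under

$$(\zeta,a)\mapsto(\Phi^{b_i,\phi}_{\hat a}(\zeta),a).$$

A distribution $h$ on $\mathcal M$ is **balanced** if $\int_Nh\,d\zeta=0$. The operators $S^{i,\phi}$ preserve $\int_N h\,d\zeta$.

**Lemma 7.** *There are $\kappa\in\,]0,1/16]$ and $C,\gamma>0$ with the following property. Let $\phi_n\in\mathcal P$ depend only on $i_0,\dots,i_{n-1}$, and put $S_n=S^{i_n,\phi_n}$. Then every balanced $h\in H^{-1-\kappa}(\mathcal M)$ satisfies*

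$$\big(\mathbb E\|S_{n-1}\cdots S_0h\|^2_{-s}\big)^{1/2}\le C\mathrm e^{-3\gamma n}\|h\|_{-1-\kappa}.$$

**Proof.** Write $|\cdot|_m$ for the norm of $L^2(\mathbb R^2;H^{-m}(N))$. First let $h\in H^{-1}(\mathcal M)$. Then $h=u_0+\operatorname{div}_ag_0$ with the balanced distributions

$$u_0=(1-\Delta_N)(1-\Delta_{\mathcal M})^{-1}h,\qquad g_0=-\partial_a(1-\Delta_{\mathcal M})^{-1}h,$$

and $|u_0|_1+|g_0|_0\le2\|h\|_{-1}$.

The chain rule, applied to test functions, gives

$$S_n\partial_{a_l}g=\partial_{a_l}S_ng+\operatorname{div}_N(\beta_{n,l}S_ng),\qquad\beta_{n,l}=\big(\partial_{a_l}\Phi^{b_{i_n},\phi_n}_{\hat a}\big)\circ\big(\Phi^{b_{i_n},\phi_n}_{\hat a}\big)^{-1}.$$

The fields $\beta_{n,l}$ are uniformly bounded in $C^{0,3/4}$. Hence $S_{n-1}\cdots S_0h=u_n+\operatorname{div}_ag_n$, where

$$g_{n+1}=S_ng_n,\qquad u_{n+1}=S_nu_n+\sum_{l=1}^2\operatorname{div}_N(\beta_{n,l}\,g_{n+1,l}).$$

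All these distributions are balanced. We apply Proposition 6 for each $a$, conditionally on $i_0,\dots,i_{n-1}$. Together with (S1) this gives

$$(\mathbb E|g_n|^2_{1/8})^{1/2}\le2^{-n}\|h\|_{-1},\qquad(\mathbb E|u_{n+1}|^2_{9/8})^{1/2}\le\tfrac12(\mathbb E|u_n|^2_{9/8})^{1/2}+C2^{-n}\|h\|_{-1}.$$

Since $\|u+\operatorname{div}_ag\|_{-s}\le|u|_{9/8}+|g|_{1/8}$, we obtain

$$\big(\mathbb E\|S_{n-1}\cdots S_0h\|^2_{-s}\big)^{1/2}\le C(1+n)2^{-n}\|h\|_{-1}.\tag{8}$$

By (S2), each $S_n$ has norm at most some $C_1\ge1$ on $H^{-s}(\mathcal M)$. Choose $\kappa\le1/16$ with $(2C_1)^{16\kappa}\le3/2$. Split $h\in H^{-1-\kappa}$ with the spectral projection of $(1-\Delta_{\mathcal M})^{1/2}$ at the level $\Lambda=(2C_1)^{16n}$. Both parts are balanced.

By (8), the low part contributes at most $C(1+n)(3/4)^n\|h\|_{-1-\kappa}$. The high part contributes at most $C_1^n\Lambda^{-1/16}\|h\|_{-1-\kappa}=2^{-n}\|h\|_{-1-\kappa}$. ∎

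## 4. Confinement of dilute plasmas

By a **steady state** for a field $B(x)$ we mean a bounded, compactly supported function $f_\infty\ge0$ that solves the stationary form of (1) in the sense of distributions.

**Theorem 8.** *There are $\delta_0,C,\gamma_0>0$ with the following property. For all $0<\delta\le\delta_0$ and $M>0$ there is $\varepsilon>0$ such that, whenever*

$$\mathring f\in C_c^2(\mathcal O_1),\qquad0\le\mathring f\le M,\qquad\mathcal A_\varepsilon(\mathring f)\le\delta,$$

*the solution of (1) with the field (7) satisfies the following with probability at least $1-C\delta$.*

*(a) $\operatorname{supp}f(t)\subset\mathcal O_2$ for all $t\ge0$.*

*(b) There is an axisymmetric $f_\infty$, depending on the realization, which is a steady state for $B^0$ and for every $B(t)$, such that*

$$\|f(t)-f_\infty\|_{-s}+\|\partial_x\psi_f(t)-\partial_x\psi_{f_\infty}\|_{L^\infty}\le C\mathrm e^{-\gamma_0t}.$$

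It is essential that $\delta_0$ does not depend on $M$, because no control can lower $\|f\|_{L^\infty}$.

**Proof.** The constants $C$ do not depend on $M,\delta,\varepsilon,n$ or the realization. We decrease $\delta_0$ finitely many times. Put $\ell_1=\min\{1,(\delta/M)^{1/\kappa}\}$. The number $\varepsilon\le\ell_1$ will be chosen in Step 6.

*Step 1: Decomposition.* By (2), the conditions

$$\operatorname{supp}f(t)\subset\mathcal O_2,\qquad[f(t)]\le2^{13}\delta\tag{9}$$

hold at $t=0$. Let $n_*\le\infty$ be the first $n$ such that (9) fails somewhere on $I_n$. The event $\{n\le n_*\}$ depends only on $i_0,\dots,i_{n-1}$, and on this event (9) holds on $[0,t_n]$.

Set $\phi_0=0$. Given $n\le n_*$ and $\phi_n\in\mathcal P$, write $\Theta_n=\Theta_{\phi_n}$ and define

$$J_n=\Theta_{n*}1,\qquad W_n=\int_NJ_n\,d\zeta,\qquad\hat J_n=J_n/W_n .$$

These functions are bounded in $C^{1,3/4}$ and bounded away from zero. Further, put

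$$\mu_n=\Theta_{n*}f(t_n),\qquad\nu_n=\int_N\mu_n\,d\zeta,\qquad h_n=\mu_n-\nu_n\hat J_n,$$

$$F_n=(\nu_n/W_n)\circ a_{\phi_n},\qquad\phi_{n+1}=\psi_{F_n}.$$

Thus $F_n$ is the average of $f(t_n)$ over the level sets of $a_{\phi_n}$, extended by zero. We have $0\le F_n\le M$ and $\Theta_{n*}F_n=\nu_n\hat J_n$, and $h_n$ is balanced. Moreover $\operatorname{supp}\nu_n\subset A_3$ and $\operatorname{supp}F_n\subset\mathcal O_4$.

The preimage under $a_{\phi_n}$ of a disc of radius $\ell$ is covered by $C\ell^{-4}$ balls of radius $\ell$. Hence

$$[\nu_n]+[F_n]\le C\delta.\tag{10}$$

Integration over the angle of $w$ gives, on $\mathcal D$,

$$\rho_{F_n}(x)=\frac{2\pi}r\iint_{\{e>U_p(y)+\phi_n(x)\}}\frac{\nu_n}{W_n}(e,p)\,de\,dp,\tag{11}$$

and this vanishes for $|y|\ge2$. For two points at distance $\ell$, the domains of integration differ by a strip that is covered by $C/\ell$ discs of radius $\ell$. By (10), the strip carries mass at most $C\delta\ell^{1-\kappa}$. So $\|\rho_{F_n}\|_{C^{0,3/4}}\le C\delta$, and Schauder's estimate gives $\|\phi_{n+1}\|_{C^{2,3/4}}\le C\delta\le\varrho$. Hence $\phi_{n+1}\in\mathcal P$, and the construction continues.

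We will estimate

$$d_n=\|\partial_x(\phi_{n+1}-\phi_n)\|_\kappa,\qquad\sigma_n=\|h_n\|_{-s}+d_n .$$

By Sobolev's inequality, $d_n$ controls the local $H^{1+\kappa}$-norm of $\phi_{n+1}-\phi_n$. Lemma 2(a) and the bound on $\rho_{F_0}$ give $\|h_0\|_{-1-\kappa}+d_0\le C\delta$. In Steps 2–4 we assume $n<n_*$.

*Step 2: The electric field during one pulse.* On $I_n$ put $\tilde E=\partial_x\phi_n-\partial_x\psi_f$. Then

$$\partial_tf+v\cdot\partial_xf+(-\partial_x\phi_n+v\times B)\cdot\partial_vf=-\operatorname{div}_v(\tilde Ef).$$

Let $\mathcal U(t,t')$ be the propagator of the left-hand side, with the pulse extended by zero outside $I_n$. It fixes $F_n$ and preserves supports in $\{a_{\phi_n}\in A_3\}$. By (S2) it is bounded on $H^{-s}$ and $H^{-1-\kappa}$ for such supports and for $t,t'\in[t_n-1,t_{n+1}]$. Duhamel's formula reads

$$f(t)-F_n=\mathcal U(t,t_n)(f(t_n)-F_n)+R(t),\qquad R(t)=-\int_{t_n}^t\mathcal U(t,t')\operatorname{div}_v(\tilde Ef)(t')\,dt'.\tag{12}$$

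We have $\|f(t_n)-F_n\|_{-s}\le C\|h_n\|_{-s}$. By (9) and Lemma 2(a),

$$\|\operatorname{div}_v(\tilde Ef)\|_{-1-\kappa}\le C\delta\|\tilde E\|_\kappa .$$

For $h$ supported in $\{a_{\phi_n}\in A_3\}$, Lemma 4 and (S1) give

$$\|\partial_x\psi_{\mathcal U(\cdot,t')h}\|_{L^2(I_n;H^{1/8})}\le C\|h\|_{-s}.$$

Now $\tilde E=\partial_x(\phi_n-\phi_{n+1})-\partial_x\psi_{f-F_n}$. By (12) and Minkowski's inequality, the finite number $Y=\|\tilde E\|_{L^2(I_n;H^\kappa)}$ satisfies $Y\le C\sigma_n+C\delta Y$. Hence $Y\le C\sigma_n$, and for $t\in I_n$,

$$\|R(t)\|_{-1-\kappa}\le C\delta\sigma_n,\qquad\|f(t)-F_n\|_{-s}\le C\sigma_n.\tag{13}$$

*Step 3: The change of coordinates.* Put $\varphi=\phi_{n+1}-\phi_n$ and $\phi^\lambda=\phi_n+\lambda\varphi$ for $0\le\lambda\le1$. Only the component $e$ of $\Theta_{\phi^\lambda}$ depends on $\lambda$. Therefore

$$\partial_\lambda(\Theta_{\phi^\lambda})_*g=-\partial_e(\Theta_{\phi^\lambda})_*(\varphi g).\tag{14}$$

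For $g=f(t_{n+1})$ and for $g=F_{n+1}$, Lemma 2(a) yields

$$\|\Theta_{n+1*}g-\Theta_{n*}g\|_{-1-\kappa}\le C\delta d_n.\tag{15}$$

For $g=1$, (14) together with (S1) and (S2) gives $\|J_{n+1}-J_n\|_{H^\kappa(N\times A_6)}\le Cd_n$. Consequently

$$\|W_{n+1}^{-1}-W_n^{-1}\|_{H^\kappa(A_6)}+\|\hat J_{n+1}-\hat J_n\|_{H^\kappa(N\times A_6)}\le Cd_n.\tag{16}$$

Let $S_n=S^{i_n,\phi_n}$. By (12), (13) and (15),

$$\mu_{n+1}=S_n\mu_n+r_n,\qquad\|r_n\|_{-1-\kappa}\le C\delta\sigma_n .$$

Integration over $N$ gives

$$\|\nu_{n+1}-\nu_n\|_{-1-\kappa}\le C\delta\sigma_n.\tag{17}$$

Next write

$$\nu_{n+1}\hat J_{n+1}-\nu_n\hat J_n=(\nu_{n+1}-\nu_n)\hat J_n+\nu_{n+1}(\hat J_{n+1}-\hat J_n).$$

Both terms are bounded by $C\delta\sigma_n$ in $H^{-1-\kappa}$. For the first we use (17) and (S1). For the second we use (10), (16) and Lemma 2(a) in charts of $\mathcal M$. Since $S_n$ fixes $\nu_n\hat J_n$, we conclude that

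$$h_{n+1}=S_nh_n+\tilde r_n,\qquad\tilde r_n\text{ balanced},\qquad\|\tilde r_n\|_{-1-\kappa}\le C\delta\sigma_n.\tag{18}$$

The same bounds and (15) with $g=F_{n+1}$ also give

$$\|F_{n+1}-F_n\|_{-s}\le C\delta\sigma_n.\tag{19}$$

*Step 4: The change of the potential.* Let $u\in C_c^\infty(\mathbb R^3)$ with $\|u\|_{1-\kappa}\le1$. By (11),

$$\int\rho_{F_n}u\,dx=\int\nu_n\bar u_n\,da,\qquad\bar u_n=\frac{\mathcal I_{\phi_n}u}{W_n},\qquad\mathcal I_\phi u(e,p)=\pi\int_{\mathcal D\cap\{U_p+\phi<e\}}u\,dy\,d\theta .$$

Let $\mathcal J_\phi u$ be the density of the image of $\pi u\,dy\,d\theta\,dp$ under $(y,\theta,p)\mapsto(U_p+\phi,p)$. Over $A_7$ we have $|y|\approx1$, and this map together with $(y/|y|,\theta)$ is a system of $C^2$ coordinates. Hence $\mathcal J_\phi$ is bounded from $H^\kappa$ to $H^\kappa(A_6)$. Moreover,

$$\partial_e\mathcal I_\phi u=\mathcal J_\phi u,\qquad\partial_p\mathcal I_\phi u=-\mathcal J_\phi(u\,\partial_pU_p),\qquad\partial_\lambda\mathcal I_{\phi^\lambda}u=-\mathcal J_{\phi^\lambda}(\varphi u).$$

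By (S3) in dimension three, the local $H^\kappa$-norm of $\varphi u$ is at most $Cd_n$. Using (16), (S1) and (S3) in dimension two, we find

$$\|\bar u_n\|_{H^{1+\kappa}(A_6)}\le C,\qquad\|\bar u_{n+1}-\bar u_n\|_{H^\kappa(A_6)}\le Cd_n .$$

Lemma 2(a) and (10) give $\|\nu_{n+1}\|_{-\kappa}\le C\delta$. Together with (17),

$$\Big|\int(\rho_{F_{n+1}}-\rho_{F_n})u\,dx\Big|\le|\langle\nu_{n+1}-\nu_n,\bar u_n\rangle|+|\langle\nu_{n+1},\bar u_{n+1}-\bar u_n\rangle|\le C\delta\sigma_n .$$

Thus $\|\rho_{F_{n+1}}-\rho_{F_n}\|_{\kappa-1}\le C\delta\sigma_n$. The densities are supported in a fixed ball, so

$$d_{n+1}\le C\delta\sigma_n.\tag{20}$$

*Step 5: Decay.* For $n>n_*$ put $S_n=S^{i_n,0}$, and for $n\ge n_*$ put $\tilde r_n=0$. By (18), for $n\le n_*$,

$$h_n=S_{n-1}\cdots S_0h_0+\sum_{k<n}S_{n-1}\cdots S_{k+1}\tilde r_k .$$

The source $\tilde r_k$ depends only on $i_0,\dots,i_k$. We may therefore apply Lemma 7 to the $k$-th term, conditionally on these indices. Let $\xi_n^2=\mathbb E[\sigma_n^2\mathbf 1_{\{n\le n_*\}}]$. Taking (20) into account, we obtain

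$$\xi_n\le C\delta\,\mathrm e^{-3\gamma n}+C\delta\sum_{k<n}\mathrm e^{-3\gamma(n-k)}\xi_k .$$

For small $\delta$, induction gives $\xi_n\le2C\delta\,\mathrm e^{-2\gamma n}$. By Chebyshev's inequality, with probability at least $1-C\delta$,

$$\sigma_n\le\delta^{1/2}\mathrm e^{-\gamma n}\qquad\text{for all finite }n\le n_*.\tag{21}$$

From now on we work on this event.

*Step 6: Proof that $n_*=\infty$.* By (13), (19), (21) and Lemma 2(b),(c),

$$\sup_{t\in I_n}\|\tilde E(t)\|_{L^\infty}+\|\phi_{n+1}-\phi_n\|_{C^1_b}\le C\delta^{1/12}\mathrm e^{-\gamma n/6},\qquad n<n_* .$$

Along a characteristic $Z(t)$ in the support of $f$, on $I_n$,

$$\tfrac d{dt}e_{\phi_n}=v\cdot\tilde E,\qquad\tfrac d{dt}p=r\,\mathbf e_\theta\cdot\tilde E .$$

Adding up these changes and the jumps $\phi_{n+1}-\phi_n$ gives

$$|a_0(Z(t_n))-a_0(Z(0))|\le C\delta^{1/12},\qquad n\le n_*.\tag{22}$$

We now choose $\varepsilon$. Let $\varepsilon_1$ be a scale provided by Lemma 3 for the radius $\ell_1$, the time $T_{\max}$, the bound $M$, the fields (7) and supports in $\overline{\mathcal O_2}$.

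By (19) and (21), $\|f(t_n)-f(t_k)\|_{-s}\le C\mathrm e^{-\gamma k}$ for $k\le n\le n_*$. On the set $\{0\le g\le M\}$, the functional $\mathcal A_{\varepsilon_1}$ is uniformly continuous for the $H^{-s}$-norm. To see this, approximate the indicator function of a ball in $L^1$ by a smooth function. Hence there is a deterministic $n_0=n_0(M,\delta)$ such that

$$\mathcal A_{\varepsilon_1}(f(t_n))\le\mathcal A_{\varepsilon_1}(f(t_{n_0}))+\delta\qquad\text{whenever }n_0\le n\le n_* .$$

Let $\varepsilon\le\ell_1$ be provided by Lemma 3 for the radius $\varepsilon_1$ and the time $n_0T_{\max}$. It depends only on $M$ and $\delta$. With this choice,

$$\mathcal A_{\varepsilon_1}(f(t_n))\le65\,\delta\qquad\text{for all finite }n\le n_* .$$

Suppose that $n_*$ is finite, and consider $t\in I_{n_*}$ for as long as the support stays in $\overline{\mathcal O_2}$. For $\ell\ge\ell_1$, Lemma 3 gives $\mathcal A_\ell(f(t))\le64\cdot65\,\delta$. For $\ell<\ell_1$ we have $\ell^\kappa\mathcal A_\ell(f(t))\le\ell_1^\kappa M\le\delta$. Hence $[f(t)]\le2^{13}\delta$.

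By Lemma 2(b), $a_0$ then changes by at most $C\delta$ along characteristics during this time. In view of (22), the support cannot reach $\partial\mathcal O_2$ if $\delta_0$ is small. So (9) holds on all of $I_{n_*}$, a contradiction. This proves (a).

*Step 7: The limit.* By (19) and (21), $F_n$ converges exponentially fast in $H^{-s}$ to some $f_\infty$. The convergence is also weak-$*$ in $L^\infty$. By Lemma 2(c), $\phi_n\to\psi_{f_\infty}$ in $C^1_b$. Each $F_n$ is axisymmetric and satisfies

$$v\cdot\partial_xF_n+\operatorname{div}_v\big((-\partial_x\phi_n+v\times(B^0+b(y)\mathbf e_\theta))F_n\big)=0$$

for every smooth $b$. Passing to the limit shows that $f_\infty$ is a steady state for all these fields. The estimate in (b) follows from (13), (21), Lemma 2(c) and $t_{n+1}\le(n+1)T_{\max}$. ∎

## 5. Preparation of an arbitrary plasma

In this section $0\le\mathring f\in C_c^2(\mathbb R^6)$ is fixed and not identically zero. Its mass is $\mathsf m$ and its energy is $\mathcal E_0$.

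### 5.1 The set of reachable flows

Let $\Omega\subset\mathbb R^6$ be an open ball containing $\operatorname{supp}\mathring f$. The space $W^{2,7}(\Omega)$ is an algebra and embeds in $C^1(\overline\Omega)$. Let $\mathbb X=W^{2,7}(\Omega;\mathbb R^6)$, and let $\mathbb U\subset\mathbb X$ be the open set of $C^1$-embeddings $Z=(X,V)$ of $\overline\Omega$. For $Z\in\mathbb U$ put

$$f_Z=\mathring f\circ Z^{-1},\qquad E_Z=-\partial_x\psi_{f_Z},\qquad j_Z=\int vf_Z\,dv,\qquad P(Z)=\int j_Z\,dx,$$

where $f_Z$ is extended by zero.

We call a vector field $W:\mathbb U\to\mathbb X$ **regular** if it is continuous and has directional derivatives $DW(Z)H$ that are jointly continuous in $(Z,H)$. Regular fields are locally Lipschitz.

For $B\in C^\infty(\mathbb R^3;\mathbb R^3)$, the fields

$$\mathcal T(Z)=(V,E_Z\circ X),\qquad\mathcal K_B(Z)=(0,V\times B\circ X)$$

are regular. This is clear for $\mathcal K_B$. For $\mathcal T$, recall that inversion is continuous in $W^{2,7}$, and that composition with such embeddings is jointly continuous in $W^{k,7}$ for $k\le2$ (cf. [9]). Hence $Z\mapsto f_Z$ is continuous into $W^{2,7}$. As a map into $W^{1,7}$, it has the jointly continuous derivative $-\partial_zf_Z\cdot H\circ Z^{-1}$.

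By the Calderón–Zygmund inequality, $Z\mapsto E_Z$ is then continuous into $W^{3,7}_{\rm loc}$, and it has a jointly continuous derivative $DE_ZH$ in $W^{2,7}_{\rm loc}$. So $E_Z\circ X$ has the derivative $(DE_ZH)\circ X+(\partial_xE_Z\circ X)H_x$, which is jointly continuous in $W^{2,7}(\Omega)$. Note also that $E_Z\in C^2$.

A solution of

$$\dot Z=\mathcal T(Z)+\mathcal K_{B(t)}(Z),\qquad Z(0)=\mathrm{id},\tag{23}$$

is the characteristic flow of the solution $f(t)=f_{Z(t)}$ of (1). Let $\mathcal R$ be the closure in $\mathbb U$ of all endpoints $Z(T)$, where $T>0$ and $B\in C_c^\infty(]0,T[\times\mathbb R^3;\mathbb R^3)$ is divergence-free. Every $Z\in\mathcal R$ preserves volume and satisfies $\mathcal E(f_Z)=\mathcal E_0$.

A locally Lipschitz field $W$ on an open subset of $\mathbb U$ is **feasible** if its forward trajectories that start in $\mathcal R$ remain in $\mathcal R$. It is **reversible** if both $W$ and $-W$ are feasible. The invariance theorem of Brezis and Martin [10, 23] states that $W$ is feasible if and only if, at every $Z\in\mathcal R$ in its domain, $W(Z)$ lies in the closed cone

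$$T_Z\mathcal R=\{H\in\mathbb X:\operatorname{dist}(Z+\tau H,\mathcal R)=o(\tau)\text{ as }\tau\downarrow0\}.$$

We use two consequences.

- **(R1)** Sums of feasible fields are feasible. For $Z\in\mathcal R$, let $\mathcal L(Z)$ be the closed span of the values at $Z$ of all reversible fields on $\mathbb U$. A locally Lipschitz field with $W(Z)\in\mathcal L(Z)$ for all $Z\in\mathcal R$ in its domain is reversible.
- **(R2)** If $W_1,W_2$ are regular and reversible, and if $[W_1,W_2]=DW_2\,W_1-DW_1\,W_2$ is locally Lipschitz, then this bracket is reversible.

For (R1), compose the flows for a time $\tau$ and use that $T_Z\mathcal R$ is closed. For (R2), follow $W_1,W_2,-W_1,-W_2$ for a time $\tau$ each. This leads from $Z$ to $Z+\tau^2[W_1,W_2](Z)+o(\tau^2)$.

### 5.2 Forces that do no net work

**Lemma 9.** *(a) $\mathcal K_B$ is reversible for every $B\in C^\infty(\mathbb R^3;\mathbb R^3)$.*

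*(b) $\mathcal T$ is reversible.*

*(c) Let $Z\in\mathcal R$ with $j_Z\not\equiv0$. If $F\in C^2(\mathbb R^3;\mathbb R^3)$ and $\int j_Z\cdot F\,dx=0$, then $(0,F\circ X)\in\mathcal L(Z)$.*

**Proof.** *Item (a).* First let $\operatorname{div}B=0$. Then $\mathcal T+\lambda\mathcal K_B$ is feasible for every $\lambda\in\mathbb R$. Indeed, we may cut off a vector potential of $B$ far away, switch the field on and off in a short time, and use continuous dependence for (23). Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $\mathcal K_B$ is reversible.

Next, $[\mathcal K_B,\mathcal K_{B'}]=\mathcal K_{B\times B'}$ and $(B\times\mathbf e_1)\times\mathbf e_2=B_2\mathbf e_1$. Every smooth function is the component $B_2$ of some divergence-free field. After permuting indices, (R1) and (R2) give the claim for all $B$.

*Item (b).* Let $R_l$ be the rotation by $\pi$ about $\mathbf e_l$. By (a), the involution $(X,V)\mapsto(X,R_lV)$ preserves $\mathcal R$. It does not change $E_Z$. Conjugating $\mathcal T$ by it gives the feasible field $(R_lV,R_lE_Z\circ X)$. Since $R_1+R_2+R_3=-I$, these three fields add up to $-\mathcal T$.

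*Item (c).* By (R2), the regular field $\mathcal G_B=[\mathcal K_B,\mathcal T]$ is reversible. It has the form $\mathcal G_B(Z)=\xi\circ Z$ with

$$\xi(x,v)=\big(v\times B,\ -E_Z\times B-v\times(v\cdot\partial_x)B\big).$$

The field $\xi$ is divergence-free on $\mathbb R^6$. Along $\mathcal G_B$ we therefore have $\dot\rho=-\operatorname{div}(j_Z\times B)$. Outside $\operatorname{supp}B$, the derivative of $E_Z$ along $\mathcal G_B$ is thus

$$E'_B(x)=\int\mathsf H(x-x')\,(j_Z\times B)(x')\,dx',\qquad\mathsf H(x)=\frac{3xx^T-|x|^2I}{|x|^5}.$$

The matrix $\mathsf H(x)$ is symmetric and invertible, and it is even in $x$.

Let $B,B'\in C_c^\infty$ have disjoint supports. Then all local terms in the bracket vanish, and

$$[\mathcal G_B,\mathcal G_{B'}](Z)=(0,F_{B,B'}\circ X),\qquad F_{B,B'}=E'_{B'}\times B-E'_B\times B' .$$

This field is locally Lipschitz in $Z$, because the kernel is smooth off the diagonal. By (R2) it is reversible.

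Fix $Z$ and write $j=j_Z$. The map $F\mapsto F\circ X$ is continuous from the Fréchet space $C^2(\mathbb R^3;\mathbb R^3)$ to $W^{2,7}(\Omega;\mathbb R^3)$. By the Hahn–Banach theorem, it suffices to show that a compactly supported vector distribution $\alpha$ that annihilates all $F_{B,B'}$ is a constant multiple of $j$.

Write $u^\times$ for the matrix of $u\times\cdot$. The hypothesis on $\alpha$ says that

$$\alpha(x)^\times\,\mathsf H(x-x')\,j(x')^\times=j(x)^\times\,\mathsf H(x-x')\,\alpha(x')^\times\tag{24}$$

in the sense of distributions on $\{x\ne x'\}$.

Given $x$, choose $x'\ne x$ with $j(x')\ne0$. The matrix $\mathsf H(x-x')j(x')^\times$ has rank two. Hence there are test fields $B_1',B_2'$ supported near $x'$ for which $E'_{B_1'}$ and $E'_{B_2'}$ are smooth and linearly independent near $x$. By (24), both $\alpha\times E'_{B_l'}$ are continuous near $x$. So $\alpha$ is continuous, and (24) holds pointwise.

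If $j(x)=0$, then (24) shows that $\alpha(x)^\times$ vanishes on a plane. Hence $\alpha(x)=0$.

Now let $j(x')\ne0$ and $u=\alpha(x')\times j(x')$. Applying (24) to the vector $j(x')$ gives $j(x)\times\mathsf H(x-x')u=0$. For $x-x'\perp u$ this means $j(x)\times u=0$. Letting $x\to x'$ gives $j(x')\times u=0$. Since $u\perp j(x')$, we get $u=0$.

Thus $\alpha=c\,j$ with a function $c$ on $\{j\ne0\}$, and (24) becomes

$$(c(x)-c(x'))\,j(x)^\times\mathsf H(x-x')j(x')^\times=0 .$$

The matrix product has rank at least one, so $c$ is constant. ∎

For volume preserving $Z$ we define the internal energy

$$\mathcal E_{\rm int}(Z)=\mathcal E(f_Z)-\frac{|P(Z)|^2}{2\mathsf m}.$$

It is invariant under the translations $Z\mapsto Z+z_0$ with $z_0\in\mathbb R^6$. On $\mathcal R$ we have

$$|P(Z)|^2=2\mathsf m\,(\mathcal E_0-\mathcal E_{\rm int}(Z)).\tag{25}$$

The motion of the centre of mass can therefore serve as a reservoir of energy.

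**Corollary 10.** *Let $\Xi_t$, $0\le t\le1$, be one of the families*

$$(x,v)\mapsto(x+ctv,v),\quad c\in\mathbb R,\qquad\text{or}\qquad(x,v)\mapsto(x,v+tF(x)),\quad F\in C^\infty(\mathbb R^3;\mathbb R^3).$$

*Suppose that $Z\in\mathcal R$ and $\mathcal E_{\rm int}(\Xi_t\circ Z)<\mathcal E_0$ for $0\le t\le1$. Then a translate of $\Xi_1\circ Z$ belongs to $\mathcal R$.*

**Proof.** Put $F=0$ in the first case and $c=0$ in the second. On $\{P\ne0\}$ consider the locally Lipschitz field

$$W(Z)=\big(cV,\ F\circ X+\lambda(Z)P(Z)\big),\qquad\lambda(Z)=|P(Z)|^{-2}\int j_Z\cdot(cE_Z-F)\,dx .$$

It differs from $c\mathcal T$ by the force $F+\lambda P-cE_Z$, which does no net work. By Lemma 9 and (R1), $W$ is reversible.

Its trajectory from $Z$ has the form $\Xi_t\circ Z+(x_0(t),v_0(t))$ with $\dot x_0=cv_0$ and $\dot v_0=\lambda P$. By (25), $|P|$ stays bounded and bounded away from zero. Hence $v_0$ and $x_0$ stay bounded, and the trajectory exists up to $t=1$. ∎

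### 5.3 Steering to a dilute beam

**Proposition 11.** *Let $u_0=(2\mathcal E_0/\mathsf m)^{1/2}$. For every $\eta>0$ there is $C_\eta\ge1$, depending also on $\mathring f$, with the following property. For all $L\ge C_\eta$ and $\varepsilon>0$ there are $T>0$, a divergence-free $B\in C_c^\infty(]0,T[\times\mathbb R^3;\mathbb R^3)$ and $x_0,u\in\mathbb R^3$ with $|u|=u_0$, such that (23) is solvable on $[0,T]$ and*

$$\operatorname{supp}f(T)\subset B_{C_\eta L}(x_0)\times B_\eta(u),\qquad\mathcal A_\varepsilon(f(T))<C_\eta L^{-3}.\tag{26}$$

**Proof.** The conditions (26) are open in $\mathbb U$. It therefore suffices to verify them for $f_Z$ with some $Z\in\mathcal R$.

*Step 1: Nonzero momentum.* For $B=0$ we have the virial identity

$$\frac d{dt}\int x\cdot j\,dx=\int|v|^2f\,dz+\frac12\int\rho_f\psi_f\,dx>0 .$$

So $j\not\equiv0$ at some small time. Along $\mathcal K_B$ we have $\dot P=\int j\times B\,dx$, which is nonzero for a suitable $B$. By Lemma 9(a) there is $Z_1\in\mathcal R$ with $P(Z_1)\ne0$, that is, with $\mathcal E_{\rm int}(Z_1)<\mathcal E_0$. We fix $Z_1$. The constants $C$ below may depend on it.

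*Step 2: Cooling by expansion.* The group $SL_2(\mathbb R)$ acts linearly on pairs $(x,v)$. Let $\mathcal G$ be the open set of $\Lambda\in SL_2(\mathbb R)$ with $\mathcal E_{\rm int}(\Lambda Z_1)<\mathcal E_0$. Let $\mathcal G'$ be the set of $\Lambda\in\mathcal G$ for which a translate of $\Lambda Z_1$ lies in $\mathcal R$.

Every matrix close to the identity is a product of four shears close to the identity. By Corollary 10, $\mathcal G'$ is therefore open and closed in $\mathcal G$, and it contains the identity.

The matrix $\operatorname{diag}(L,1/L)$ multiplies the kinetic part of $\mathcal E_{\rm int}$ by $L^{-2}$ and the potential part by $L^{-1}$. Hence the whole ray $L\ge1$ lies in $\mathcal G$, and so in $\mathcal G'$. We obtain $Z_2\in\mathcal R$ such that $g=f_{Z_2}$ satisfies

$$g\le\|\mathring f\|_{L^\infty},\qquad\operatorname{supp}g\subset B_{CL}(x_1)\times B_{C/L}(v_1),\qquad\int\rho_g\psi_g\,dx\le C/L$$

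for some $x_1,v_1\in\mathbb R^3$.

*Step 3: Filamentation.* For a small $\eta'>0$, let $\beta$ be the $1$-periodic triangular wave with range $[-\eta',\eta']$. Its values are uniformly distributed on this interval. Let $\beta_L$ be smooth and $1$-periodic with $|\beta_L-\beta|\le1/L$. For $k\in\mathbb N$ let $F_k(x)$ be the vector obtained by applying $\beta_L$ to each component of $kx$.

Along the family $(x,v+tF_k(x))$, $0\le t\le1$, the internal energy is at most $C(\eta'^2+1/L)$, uniformly in $k$. This is less than $\mathcal E_0$ if $\eta'$ is small and $L$ is large. By Corollary 10 there is $Z_3\in\mathcal R$ for which $f_{Z_3}$ is a translate of

$$g_k(x,v)=g(x,v-F_k(x)).$$

All velocities in its support lie within $C(\eta'+1/L)$ of the mean velocity $P/\mathsf m$. By (25), $|P/\mathsf m|$ differs from $u_0$ by at most $C(\eta'^2+1/L)$. The support condition in (26) follows if we choose $\eta'$ small and then $C_\eta$ large, depending on $\eta$.

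As $k\to\infty$, the functions $g_k$ converge weak-$*$ in $L^\infty$ to

$$\bar g(x,v)=\int_{[0,1]^3}g(x,v-F_1(\xi))\,d\xi\le C(\eta'L)^{-3}.$$

Their averages over balls of radius $\varepsilon$ are equicontinuous in the centre and have a common compact support. Hence these averages converge uniformly, and $\mathcal A_\varepsilon(g_k)\le2C(\eta'L)^{-3}$ for large $k$. ∎

## 6. Confinement of an arbitrary plasma

**Theorem 12.** *Let $\mathring f\in C_c^2(\mathbb R^6)$ be nonnegative. There are an admissible field $B$, constants $R,T,C,\gamma>0$ and a function $f_\infty$, all depending on $\mathring f$, such that the solution of (1) has the following properties.*

*(a) $\operatorname{supp}f(t)\subset B_R(0)\subset\mathbb R^6$ for all $t\ge0$.*

*(b) For every $t\ge T$, the function $f_\infty$ is a steady state for $B(t)$. It is symmetric about some axis.*

*(c) For all $t\ge0$,*

$$\|f(t)-f_\infty\|_{H^{-9/8}(\mathbb R^6)}+\|\partial_x\psi_f(t)-\partial_x\psi_{f_\infty}\|_{L^\infty(\mathbb R^3)}\le C\mathrm e^{-\gamma t}.$$

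**Proof.** We may assume $\mathring f\not\equiv0$. Fix $\delta\le\delta_0$ such that the probability bound in Theorem 8 is positive.

Choose a point $(x_*,v_*)$ of the manifold $\{a_0=a_*\}$. Then $v_*\ne0$. Choose $\eta_*>0$ with

$$B_{\eta_*}(x_*)\times B_{\eta_*}(v_*)\subset\mathcal O_1 .$$

Put $c=u_0/|v_*|$ and $\eta=c\eta_*$, and let $C_\eta$ be the constant of Proposition 11. For $L\ge C_\eta$ put $\Lambda=C_\eta L/\eta_*$. Since $\Lambda^2L^{-3}\to0$ as $L\to\infty$, we can fix $L$ such that

$$2c\Lambda^2C_\eta L^{-3}\le\delta .$$

Set $M=c\Lambda^2\|\mathring f\|_{L^\infty}$, and let $\varepsilon=\varepsilon(M,\delta)$ be given by Theorem 8. Let $A$ be the ellipsoid $\{(\Lambda x,cv):|(x,v)|<\varepsilon\}$, and choose $\varepsilon'>0$ with $|A+B_{\varepsilon'}(0)|\le2|A|$.

Proposition 11, applied with $L$ and $\varepsilon'$, provides $T$, a field on $[0,T]$, and vectors $x_0,u$. Choose $Q\in SO(3)$ with $cQv_*=u$, and make the change of variables

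$$\tilde f(t,x,v)=c\Lambda^2\,f\Big(T+\frac{\Lambda t}c,\ x_0+\Lambda Q(x-x_*),\ cQv\Big),$$

$$\tilde B(t,x)=\frac\Lambda c\,Q^TB\Big(T+\frac{\Lambda t}c,\ x_0+\Lambda Q(x-x_*)\Big).$$

It maps solutions of (1) to solutions of (1). For $t\ge T$ we define $B$ by requiring $\tilde B$ to be the stirred trap (7).

Just after time $T$ this field equals the rescaled static field $B^0$. We switch this static field on smoothly during a short interval before $T$. If the interval is short enough, (26) remains true by continuous dependence for (23). Every realization of the resulting field is admissible.

By (26) and (2),

$$\operatorname{supp}\tilde f(0)\subset\mathcal O_1,\qquad0\le\tilde f(0)\le M,\qquad\mathcal A_\varepsilon(\tilde f(0))\le2c\Lambda^2\mathcal A_{\varepsilon'}(f(T))\le\delta .$$

Thus Theorem 8 applies to $\tilde f$. We choose a realization for which its conclusions hold and undo the change of variables. This proves (a)–(c) for $t\ge T$. Enlarging $R$ and $C$ covers the interval $[0,T]$. ∎

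**Remark 13.** (a) The control requires no measurement of the state. After time $T$ it is an independent random sequence of finitely many pulses, and up to scaling and a rigid motion these pulses are the same for all data. By choosing $\delta$ small, the probability of success can be made as close to one as desired.

(b) Suppose that the state constraint $\operatorname{supp}f(t)\subset B_R(0)$ and a pointwise bound $|B|\le K$ are imposed in an optimal control problem for (1). Theorem 12 shows that, for sufficiently large $R$ and $K$ depending only on $\mathring f$, these two constraints can be met on every time horizon, including the infinite one.
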